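# The Failure Probability of Adaptive Sampling for k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the trade-off between the approximation factor, the number of centers and the failure probability of adaptive ($D^2$) sampling. With $k+\Delta$ centers, the cost exceeds $\rho$ times the optimal k-means cost with probability at most $15^{k-1}(2/\rho)^{\Delta+1}$. For $k,\rho\ge2$, some inputs bring this probability arbitrarily close to $(2/\rho)^{\Delta+1}$ or above. For all $k\ge2$, $\Delta\ge0$ and $\delta\le1/2$, we find the best factor that holds with probability $1-\delta$, up to an absolute constant in its excess over 2. In particular, the $\lceil16(k+\sqrt k)\rceil$ centers for which Aggarwal, Deshpande and Kannan [ADK09] proved factor 20 with probability 0.03 give factor 2.5 with probability above 0.999.

## 1 Introduction

An instance of k-means consists of a set $X\subseteq\mathbb R^d$ of $n$ points and an integer $k\ge1$. For a set $C$ of centers and a subset $A\subseteq X$, write

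$$D(x,C)=\min_{c\in C}\|x-c\|,\qquad \phi_A(C)=\sum_{x\in A}D(x,C)^2,\qquad \phi(C)=\phi_X(C).$$

The goal is to minimize $\phi(C)$ over sets of $k$ centers. Fix an optimal solution $C_{OPT}$ with clusters $A_1,\dots,A_k$, and put $v_j=\phi_{A_j}(C_{OPT})$ and $\mathrm{OPT}=\sum_jv_j$. We assume that $X$ has more than $k$ distinct points, since the problem is trivial otherwise. Then $\mathrm{OPT}>0$, and each optimal center is the mean of a nonempty cluster.

*Adaptive sampling*, the seeding rule of k-means++, repeatedly picks a point with probability proportional to its current cost and makes it a center. A bi-criteria guarantee says that $k+\Delta$ such centers cost at most $\rho\cdot\mathrm{OPT}$ with probability at least $1-\delta$. We ask which triples $(\Delta,\rho,\delta)$ are achievable.

### 1.1 Previous Work

For $\Delta=0$, Arthur and Vassilvitskii [AV07] showed that the worst-case expected ratio is $\Theta(\log k)$. Makarychev, Reddy and Shan [MRS20] improved the constant, and Reddy [Red26] recently found the exact value. A logarithmic ratio can occur with high probability [BR13], even in the plane [BJA16]. Rozhoň [Roz26] obtains a constant ratio with constant probability when $k$ itself is random.

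The bi-criteria guarantee that we improve is due to Aggarwal, Deshpande and Kannan [ADK09]. Their main theorem gives factor 20 with probability 0.03 from $\lceil16(k+\sqrt k)\rceil$ centers. They also state factor $4+\epsilon$, with constant probability, from $O((k/\epsilon)\log(1/\epsilon))$ centers. Their martingale argument, revisited in [HT16], gives failure probabilities that decay exponentially in long runs. It applies only to factors above 4 and does not identify the rate of decay. Independent repetition also reduces the failure probability, but multiplies the running time by $\log(1/\delta)$.

Later improvements concern the expected ratio. Wei [Wei16] proved the bound $8+O(k/\Delta)$. This was lowered in [MRS20] to $5+O(k/\Delta)$, and to $O(\log(2k/\Delta))$ for $1\le\Delta\le k$. The best bound we know of is due to Kaplan and Naori [KN26]. They place the worst-case expected ratio between $2B_{k,\Delta}$ and $\frac{3+\sqrt5}{2}B_{k,\Delta}\approx2.618B_{k,\Delta}$, for an explicit $B_{k,\Delta}\ge1$ that tends to 1 as $\Delta/k\to\infty$. Through Markov's inequality, these results give a failure probability of order $1/\rho$, however large $\Delta$ is.

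### 1.2 Our Results

Throughout, $t=k+\Delta$ is the number of centers and $q=\Delta+1$.

In Section 2 we prove that the $q$-th moment of the cost is at most $15^{k-1}(2\,\mathrm{OPT})^q$. Together with a lower bound from Section 4, this gives, for $k\ge2$ and $\rho\ge2$,

$$\Big(\frac2\rho\Big)^{q}\ \le\ \sup_X\ \Pr\big(\text{cost}>\rho\cdot\mathrm{OPT}\big)\ \le\ 15^{k-1}\Big(\frac2\rho\Big)^{q}.$$

So the worst-case failure probability decays at the exact rate $2/\rho$ per extra center. Once $\Delta\ge11k$, the moment bound also improves on [KN26] in expectation.

In Section 3 we give a second tail bound, for use when $\Delta<k$, that avoids the factor $15^{k-1}$.

In Section 4 we show that the two bounds together are tight for all parameters. With $\ell=\ln(1/\delta)/q$, the best factor that holds with probability $1-\delta$ on every input is

$$2+\Theta\left(e^\ell-1+\frac{e^\ell\,\ln(1+k/q)}{1+\min\{\ell,q\}}\right),$$

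with absolute implied constants. For example, a single run needs $\Theta((k+\log(1/\delta))/\epsilon)$ centers for factor $2+\epsilon$. For $\Delta<k$, the factor $O(\log(2k/q))$, known in expectation, holds with probability $1-e^{-q}$.

## 2 Bi-criteria Approximation with the Optimal Failure Rate

> **Adaptive sampling**
>
> Input: a set $X\subseteq\mathbb R^d$ and a number $t$ of centers.
>
> 1. Let $S_1$ consist of one uniformly random point of $X$.
> 2. For $i=2,\dots,t$, pick $x\in X$ with probability $D(x,S_{i-1})^2/\phi(S_{i-1})$ and set $S_i=S_{i-1}\cup\{x\}$. If $\phi(S_{i-1})=0$, set $S_i=S_{i-1}$ instead.
> 3. Return $S_t$.

The running time is $O(ntd)$.

**Theorem 1.** *Let $k\ge1$, $\Delta\ge0$, $t=k+\Delta$ and $q=\Delta+1$. Then*

$$\mathsf E\big[\phi(S_t)^q\big]\le15^{k-1}(2\,\mathrm{OPT})^q.$$

*Consequently, $\Pr(\phi(S_t)>\rho\cdot\mathrm{OPT})\le15^{k-1}(2/\rho)^q$ for every $\rho>0$.*

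Each of the $q$ factors $\phi(S_t)$ will cancel the denominator of one sampling probability. What remains is a sum of products of squared distances, much as in the comparison of adaptive and volume sampling in [DV06]. We first bound these sums within one cluster, using the following standard fact.

**Proposition 1.** *Let the points $x$ have weights $w_x\ge0$, with total weight $|w|>0$ and weighted mean $\mu$. For every point $y$,*

$$\sum_xw_x\|x-y\|^2=\sum_xw_x\|x-\mu\|^2+|w|\,\|y-\mu\|^2.$$

Consider an optimal cluster $A$ with $m$ points and optimal cost $v$. For a nonempty set $S$ of centers, define

$$M_0(S)=1,\qquad M_{r+1}(S)=\sum_{x\in A}D(x,S)^2\,M_r(S\cup\{x\}).\tag{1}$$

Thus $M_1(S)=\phi_A(S)$, and adding centers to $S$ never increases $M_r(S)$. We use the convention $0^0=1$.

The next lemma is the main new ingredient. Its case $r=1$ is the familiar fact that a uniformly random center costs $2v$ on average.

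**Lemma 1.** *For every integer $r\ge0$,*

$$\frac1m\sum_{x\in A}M_r(\{x\})\le(2v)^r.$$

*Proof.* We allow weights and examine a worst choice of them, in the style of Motzkin and Straus [MS65]. For $w\in\mathbb R_{\ge0}^A$, let $v(w)=\min_y\sum_xw_x\|x-y\|^2$ and

$$Z_r(w)=\sum_{x_0,\dots,x_r\in A}w_{x_0}\cdots w_{x_r}\,\pi(x_0,\dots,x_r),\qquad \pi(x_0,\dots,x_r)=\prod_{i=1}^r\min_{j<i}\|x_i-x_j\|^2.$$

We prove by induction on $r$ that

$$Z_r(w)\le|w|\,(2v(w))^r\quad\text{for all }w.\tag{2}$$

The lemma is the case of unit weights. For $r=0$, (2) is an equality. Let $r\ge1$ and assume (2) for all smaller indices.

We first record a consequence of the induction hypothesis. (A similar reduction to subsets appears in [MRS20].) Given $f:A\to\mathbb R_{\ge0}$, let $w^\tau$ be $w$ restricted to $\{x:f(x)>\tau\}$. Since $v(w^\tau)\le v(w)$, for every $i<r$ we have

$$\sum_{x_0,\dots,x_i}w_{x_0}\cdots w_{x_i}\,\pi(x_0,\dots,x_i)\min_{j\le i}f(x_j)=\int_0^\infty Z_i(w^\tau)\,d\tau\le(2v(w))^i\sum_xw_xf(x).\tag{3}$$

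Suppose that (2) fails. The function $F(w)=Z_r(w)-|w|(2v(w))^r$ is homogeneous of degree $r+1$ and smooth where $|w|>0$. It has a positive maximum on the simplex $|w|=1$, attained at some $w$. The partial derivatives of $F$ there agree on the support of $w$, so Euler's identity gives

$$\frac{\partial F}{\partial w_c}=(r+1)F(w)>0\quad\text{whenever }w_c>0.\tag{4}$$

Let $\mu$ be the weighted mean and $V=v(w)$. We have $V>0$, since otherwise $F(w)=0$. Choose $c$ in the support with $u=\|c-\mu\|^2/V\le1$. As $\partial v(w)/\partial w_c=\|c-\mu\|^2$,

$$\frac{\partial}{\partial w_c}\Big(|w|(2v(w))^r\Big)=(2V)^r(1+ru).$$

Put $a=(1+u)/2$, so that $\sum_xw_x\|x-c\|^2=2Va$ by Proposition 1.

The derivative $\partial Z_r/\partial w_c$ has one term for each position $i\in\{0,\dots,r\}$ at which $c$ can stand. Bound the factor of $\pi$ at each later position $j$ by $\|x_j-c\|^2$. The later positions then contribute at most $(2Va)^{r-i}$. For $i\ge1$, positions $0,\dots,i$ contribute at most $(2V)^{i-1}\cdot2Va$, by (3) with index $i-1$ and $f(x)=\|x-c\|^2$. Hence

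$$\frac{\partial Z_r}{\partial w_c}\le(2V)^r\big[a^r+(a+a^2+\dots+a^r)\big].$$

The bracket is convex in $u$. It equals $1$ at $u=0$ and $r+1$ at $u=1$, so it is at most $1+ru$. Thus $\partial F/\partial w_c\le0$, contradicting (4). ∎

Lemma 1 starts from a uniform center, whereas adaptive sampling is biased. To handle this we use the balancing device of Kaplan and Naori [KN26], which builds on [KNR23]: cap the sampling weights within a cluster at a common threshold. Define the *excess* of $A$ by

$$b_A(S)=\max\{\phi_A(S)-\tfrac32v,\ 0\}.$$

Both $b_A(S)$ and $\phi_A(S)-b_A(S)=\min\{\phi_A(S),\frac32v\}$ are nonincreasing as $S$ grows.

**Lemma 2.** *For every nonempty $S$ there are numbers $0\le b_x\le D(x,S)^2$, for $x\in A$, whose sum is $b_A(S)$ and which satisfy*

$$\sum_{x\in A}b_x\,M_r(S\cup\{x\})\le3\,b_A(S)\,(2v)^r\quad\text{for all }r\ge0.$$

*Proof.* Write $b=b_A(S)$ and $D_x=D(x,S)$. Since $M_r(S\cup\{x\})\le M_r(\{x\})$, by Lemma 1 it suffices to achieve $b_x\le3b/m$. If $b=0$, take $b_x=0$. If $v=0$, the points of $A$ coincide and we take $b_x=b/m$.

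Otherwise let $b_x=\min\{D_x^2,\theta\}$, with $\theta>0$ chosen to make the sum equal to $b$. Then

$$\sum_{x:D_x^2>\theta}(D_x^2-\theta)=\tfrac32v,\qquad\sum_{y:D_y^2<\theta}(\theta-D_y^2)=m\theta-b.$$

For $x$ in the first sum and $y$ in the second,

$$(D_x^2-\theta)(\theta-D_y^2)=\theta(D_x-D_y)^2-(\theta-D_xD_y)^2\le\theta\|x-y\|^2.$$

By Proposition 1, the squared distances of all unordered pairs in $A$ add up to $mv$. Summing over $x$ and $y$ therefore gives $\frac32v(m\theta-b)\le\theta mv$, that is, $\theta\le3b/m$. ∎

We now turn to the whole run. Write $b_j$ for $b_{A_j}$, and $M_{j,r}$ for the quantity (1) of $A_j$. Condition on the cluster of the first center and call it $A_1$. The first center is then uniform in $A_1$. For the analysis, continue the algorithm through step $t+1$.

After step 1, call $A_1$ *settled* and the other clusters *open*. When a step picks a point $x$ of an open cluster, and $S$ is the set of earlier centers, we declare that cluster settled with probability $b_x/D(x,S)^2$. A step thus has the following outcomes, each with probability equal to its *mass* divided by $\phi(S)$:

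- For $x$ in a settled cluster, there is one outcome, of mass $D(x,S)^2$.
- For $x$ in an open cluster, there is a settling outcome of mass $b_x$ and a non-settling outcome of mass $D(x,S)^2-b_x$.

Let $K=\{2,\dots,k\}$. If $j\in K$ and $A_j$ is settled at a step $i\le t+1$, put

$$\beta_j=b_j(S_{i-1})>0,\qquad p_j=b_j(S_t)/\beta_j\in[0,1].$$

If $A_j$ stays open, put $p_j=1$. For $y\in[0,1]^K$ and $2\le i\le t+1$, define

$$\psi_i(y)=\phi(S_{i-1})-\sum_{j:\ A_j\text{ open before step }i}(1-y_j)\,b_j(S_{i-1}).$$

This is an affine function of $y$ whose coefficients, including the constant term, are nonnegative.

Fix $U\subseteq K$. Call a step $i\ge2$ *free* if it settles a cluster $A_j$ with $j\notin U$, and *counted* otherwise. The counted outcomes of step $i$ have total mass $\psi_i(\mathbf 1_U)$. There are at most $k-1-|U|$ free steps. So if $\phi(S_t)>0$, then

$$\text{the }q\text{-th counted step occurs no later than step }t+1-|U|.\tag{5}$$

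Let $\Pi_U$ be the product of $\psi_i(\mathbf 1_U)$ over the first $q$ counted steps. Set $\Pi_U=0$ if $\phi(S_t)=0$.

**Lemma 3.** *In every run,*

$$\phi(S_t)^q\le\sum_{U\subseteq K}\Pi_U\prod_{j\in U}p_j.$$

*Proof.* Fix a run with $\phi(S_t)>0$. Choose $U$ at random, including each $j$ independently with probability $p_j$. A given set has probability at most $\prod_{j\in U}p_j$, so it suffices to show $\mathsf E_U[\Pi_U]\ge\phi(S_t)^q$.

Reveal whether $j\in U$ at the step that settles $A_j$. Let $y^{(i)}_j$ be the indicator of $j\in U$ if it has been revealed by the end of step $i$, and $p_j$ otherwise. Let $I_i$ consist of those of the first $q$ counted steps that are at most $i$. This set is determined by what has been revealed. Put

$$R_i=\phi(S_t)^{q-|I_i|}\prod_{i'\in I_i}\psi_{i'}(y^{(i)}).$$

Then $R_1=\phi(S_t)^q$. Also $R_{t+1}=\Pi_U$, by (5) and because clusters that stay open have $p_j=1$. We pass from $R_{i-1}$ to $R_i$ in two moves, neither of which lowers the expectation.

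First, replace $y^{(i-1)}$ by $y^{(i)}$ in the factors indexed by $I_{i-1}$. At most one coordinate changes, from $p_j$ to an independent indicator with mean $p_j$. The product is a polynomial in this coordinate with nonnegative coefficients, so Jensen's inequality applies.

Second, if $i\in I_i$, replace one factor $\phi(S_t)$ by $\psi_i(y^{(i)})$. We claim that the new factor is at least as large. Let $A_j$ be open before step $i$. Either $y_j^{(i)}=p_j$, or step $i$ settles $A_j$. In the latter case $y_j^{(i)}=1$, because the step is counted. Monotonicity of the excess gives $p_jb_j(S_{i-1})\ge b_j(S_t)$. Hence the contribution of $A_j$ to $\psi_i(y^{(i)})$ is at least

$$\min\{\phi_{A_j}(S_{i-1}),\tfrac32v_j\}+b_j(S_t)\ge\phi_{A_j}(S_t).$$

A cluster settled earlier contributes $\phi_{A_j}(S_{i-1})\ge\phi_{A_j}(S_t)$. Summing over the clusters proves the claim. ∎

**Lemma 4.** *For every fixed $U\subseteq K$,*

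$$\mathsf E\Big[\Pi_U\prod_{j\in U}p_j\Big]\le12^{|U|}\,3^{k-1-|U|}\,(2\,\mathrm{OPT})^q.$$

*Proof.* In a state with centers $S$, define $g_j(r)$ for $1\le j\le k$ and $r\ge0$ by the following table.

| | $A_j$ open | $A_j$ settled |
|---|---|---|
| $j\notin U$ | $3(2v_j)^r$ | $M_{j,r}(S)$ |
| $j\in U$ | $12(2v_j)^r$ | $M_{j,r+1}(S)/\beta_j$ |

Primes will denote values after the next outcome. An outcome outside $A_j$ cannot increase $g_j(r)$. If $A_j$ is open and $j\notin U$, Lemma 2 gives

$$\sum_{\text{free outcomes in }A_j}\text{mass}\cdot g_j'(r)\le b_j(S)\,g_j(r).\tag{6}$$

For every $j$ we also have

$$\sum_{\text{counted outcomes in }A_j}\text{mass}\cdot g'_j(r)\le g_j(r+1).\tag{7}$$

There are three cases to check.

- If $A_j$ is settled, (7) is the recursion (1).
- If $A_j$ is open and $j\notin U$, the counted outcomes leave $g_j$ unchanged and have total mass at most $\frac32v_j\le2v_j$.
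- If $A_j$ is open and $j\in U$, the non-settling outcomes contribute at most $\frac32v_j\cdot12(2v_j)^r=9(2v_j)^{r+1}$. The settling outcomes set $\beta_j=b_j(S)$, so by Lemma 2 they contribute at most $3(2v_j)^{r+1}$.

Now combine the clusters by setting

$$W_r=\sum_{r_1+\dots+r_k=r}\binom r{r_1,\dots,r_k}\prod_{j=1}^kg_j(r_j).$$

Let $\psi$ be the total mass of the counted outcomes. For $r\ge1$, inequalities (6) and (7) and Pascal's rule for multinomial coefficients give

$$\sum_{\text{free}}\text{mass}\cdot W_r'\le(\phi(S)-\psi)W_r,\qquad\sum_{\text{counted}}\text{mass}\cdot W'_{r-1}\le W_r.$$

Let $Y=P\cdot W_r$, where $P$ is the product of $\psi_i(\mathbf 1_U)$ over the counted steps so far, and $q-r$ is their number. Freeze $Y$ once $r=0$ or the cost is zero. Before then,

$$\mathsf E[Y'\mid\text{past}]\le\frac P{\phi(S)}\Big((\phi(S)-\psi)W_r+\psi W_r\Big)=Y.$$

So $Y$ is a nonnegative super-martingale. By Lemma 1 for $A_1$ and the multinomial theorem, its expectation after step 1 is at most $12^{|U|}3^{k-1-|U|}(2\,\mathrm{OPT})^q$.

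If $\phi(S_t)>0$, the final value of $Y$ is $\Pi_U\prod_jg_j(0)$, evaluated just after the $q$-th counted step. Here $g_j(0)\ge1$ unless $j\in U$ and $A_j$ is settled. In that case $U\neq\emptyset$, so (5) shows that the current centers $S$ are contained in $S_t$. Then $g_j(0)=\phi_{A_j}(S)/\beta_j\ge p_j$. The final value is therefore at least $\Pi_U\prod_{j\in U}p_j$. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4,

$$\mathsf E[\phi(S_t)^q]\le\sum_{U\subseteq K}12^{|U|}3^{k-1-|U|}(2\,\mathrm{OPT})^q=15^{k-1}(2\,\mathrm{OPT})^q.$$

This holds whichever cluster contains the first center. The tail bound follows from Markov's inequality. ∎

For the value $t=\lceil16(k+\sqrt k)\rceil$ used in [ADK09], we have $q\ge15k+17$. The expected ratio is then at most $2\cdot15^{1/15}<2.4$, and

$$\Pr\big(\phi(S_t)>2.5\,\mathrm{OPT}\big)\le15^{k-1}(0.8)^{15k+17}<\frac{0.53^k}{600}<0.001.$$

## 3 Sampling Few Extra Centers

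When $q$ is much smaller than $k$, the factor $15^{k-1}$ is too expensive. The next theorem removes it at the price of a larger constant in the ratio.

**Theorem 2.** *Let $t=k+\Delta$ and $q=\Delta+1$. For $0<\eta\le1$, $0<\gamma\le1/2$ and $z\ge\eta^{-\gamma}$,*

$$\Pr\Big(\phi(S_t)>\frac{30z}\gamma\,\mathrm{OPT}\Big)\le7\,\eta^{-\gamma}e^{\eta k}z^{-q}.$$

We use the following known bound.

**Proposition 2** ([MRS20, Lemma 4.1]). *Let $A$ be a cluster with optimal cost $v$, and let $S$ be a nonempty set of centers with $\phi_A(S)>0$. If $x\in A$ is picked with probability $D(x,S)^2/\phi_A(S)$, then $\mathsf E[\phi_A(S\cup\{x\})]\le5v$.*

As in the exponential race of [MRS20], we run the algorithm in continuous time. The first center is chosen at time 0. Afterwards each point $x$ becomes a center at rate $D(x,S)^2$, where $S$ is the current set of centers. The centers, in order of arrival, are distributed as in adaptive sampling.

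Call a cluster *covered* if it contains a center. Let $R(s)$ be the number of centers at time $s$ minus the number of covered clusters. Fix a horizon $T$ and put $h=z(T-s)$. To a cluster with optimal cost $v$ and current cost $u$, assign the value

$$G^{\rm cov}(s,u)=(1+hu)e^{\gamma su}\qquad\text{or}\qquad G^{\rm unc}(s,u)=1+\eta e^{su}+10vh\,e^{\gamma su},$$

according to whether it is covered or not. Let $G_j(s)$ be the value of $A_j$ at time $s$.

**Lemma 5.** *The process*

$$Y(s)=e^{-5zs\,\mathrm{OPT}}\,z^{R(s)}\prod_{j=1}^kG_j(s)$$

*is a super-martingale on $[0,T]$, and $\mathsf E[Y(0)]\le\exp(\eta k+10zT\,\mathrm{OPT})$.*

*Proof.* The chain has finitely many states, so it suffices to show that the drift of $Y$ is nonpositive. Both $G^{\rm cov}$ and $G^{\rm unc}$ are nondecreasing in $u$. A new center therefore cannot increase the values of the other clusters, and we may bound the drift one cluster at a time.

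A cluster of cost $u>0$ receives a center at rate $u$. Its new cost $u'$ lies in $[0,u]$ and has mean at most $5v$, by Proposition 2. Since $G^{\rm cov}$ is convex in $u$ and equals 1 at $u=0$,

$$u\,\mathsf E[G^{\rm cov}(s,u')]\le u+5v\,G^{\rm cov}(s,u).$$

This also holds trivially for $u=0$.

A center in a covered cluster raises $R$ by one. The drift of such a cluster is at most

$$\partial_sG^{\rm cov}+z(u+5vG^{\rm cov})-uG^{\rm cov}=zu(1-e^{\gamma su})-(1-\gamma)uG^{\rm cov}+5zvG^{\rm cov}\le5zvG^{\rm cov}.$$

The drift of an uncovered cluster is at most

$$\partial_sG^{\rm unc}+u+5vG^{\rm cov}-uG^{\rm unc}=ve^{\gamma su}\big(5-10z+hu(10\gamma-5)\big)\le0,$$

because $z\ge1$ and $\gamma\le1/2$. So $z^R\prod_jG_j$ has drift at most $5z\,\mathrm{OPT}$ times its value, which the exponential factor in $Y$ cancels.

At time 0, condition on the cluster $A_j$ of the first center. By Proposition 1, its value has mean $1+2zTv_j$. Every other cluster $A_{j'}$ has value $1+\eta+10zTv_{j'}$. Multiplying gives the bound on $\mathsf E[Y(0)]$. ∎

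*Proof of Theorem 2.* Put $L=(30z/\gamma)\,\mathrm{OPT}$ and $\tau=1/(\gamma L)$, so that $z\tau\,\mathrm{OPT}=1/30$. Let $\sigma$ be the arrival time of the $t$-th center. It is almost surely finite on the event $\phi(S_t)>L$. For an integer $i\ge0$, let $E_i$ be the event that $\phi(S_t)>L$ and $i\tau\le\sigma<(i+1)\tau$. We apply Lemma 5 with $T=(i+2)\tau$.

Suppose that $E_i$ occurs and that $J$ clusters are uncovered at time $\sigma$. Then $R(\sigma)=\Delta+J$. We claim that

$$z^{R(\sigma)}\prod_jG_j(\sigma)\ge z^q\eta^\gamma e^{\gamma\sigma L}\ge z^q\eta^\gamma e^i.$$

If $J\ge1$, use $G^{\rm cov}\ge e^{\gamma\sigma u}$ and $G^{\rm unc}\ge\max\{1,\eta e^{\sigma u}\}\ge\eta^\gamma e^{\gamma\sigma u}$. The left side is then at least $z^\Delta(z\eta^\gamma)^Je^{\gamma\sigma L}$, which suffices because $z\eta^\gamma\ge1$.

If $J=0$, the product of the factors $1+hu$ is at least $hL\ge z\tau L\ge z$. The left side is then at least $z^{\Delta+1}e^{\gamma\sigma L}$. This proves the claim.

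Optional stopping at $\min\{\sigma,T\}$ now gives

$$\Pr(E_i)\le z^{-q}\eta^{-\gamma}\exp\big(\eta k+15zT\,\mathrm{OPT}-i\big)=z^{-q}\eta^{-\gamma}e^{\eta k}e^{1-i/2}.$$

Finally, $\sum_{i\ge0}e^{1-i/2}<7$. ∎

## 4 Matching Lower Bounds

Let $\rho^*=\rho^*(k,\Delta,\delta)$ be the infimum of all $\rho$ such that $\Pr(\phi(S_{k+\Delta})>\rho\cdot\mathrm{OPT})\le\delta$ on every input, in every dimension. Put

$$\ell=\frac{\ln(1/\delta)}q,\qquad\Lambda=\ln\Big(1+\frac kq\Big),\qquad\kappa=1+\min\{\ell,q\}.$$

**Theorem 3.** *Let $k\ge2$ and $\Delta\ge0$.*

*(a) For every $\rho\ge2$, $\ \sup_X\Pr(\phi(S_{k+\Delta})>\rho\cdot\mathrm{OPT})\ge(2/\rho)^q$.*

*(b) For $0<\delta\le1/2$, with absolute implied constants,*

$$\rho^*=2+\Theta\big(e^\ell-1+e^\ell\Lambda/\kappa\big).$$

The hard input is a large simplex together with isolated points. Inputs of this kind are used in [KN26, Red26] to bound the expected cost from below. Here we estimate their tails.

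Consider a Poisson process of rate 1 and, independently of it, $k-1$ independent exponential lifetimes of rate $u>0$. For $1\le j\le k-1$, let $P(u,j)$ be the probability that at least $j$ lifetimes outlast the $(\Delta+j)$-th Poisson arrival.

**Lemma 6.** *If $0<\rho<2(1+uj)$, then $\sup_X\Pr(\phi(S_t)>\rho\cdot\mathrm{OPT})\ge P(u,j)$.*

*Proof.* Let $X$ consist of the $N$ simplex vertices $e_1/\sqrt{2N},\dots,e_N/\sqrt{2N}$ and the $k-1$ isolated points $\sqrt u\,e_{N+1},\dots,\sqrt u\,e_{N+k-1}$. Taking the isolated points and the mean of the simplex as centers shows $\mathrm{OPT}<1/2$.

Let $N\to\infty$ with $t$ and $u$ fixed. The first center lies in the simplex with probability tending to 1. In the remaining $t-1$ steps, the simplex has cost $1-o(1)$ and each unpicked isolated point has cost $u+o(1)$. In the limit, these steps are distributed as the first $t-1$ events of the process above. Poisson arrivals are picks from the simplex, and expiring lifetimes are picks of isolated points.

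On the event defining $P(u,j)$, the $(\Delta+j)$-th arrival is among the first $(\Delta+j)+(k-1-j)=t-1$ events. So at most $k-1-j$ isolated points are picked, and the cost is at least $1+uj-o(1)$. ∎

*Proof of Theorem 3.* One given lifetime outlasts $q$ arrivals with probability $(1+u)^{-q}$, so $P(u,1)\ge(1+u)^{-q}$. Letting $1+u$ decrease to $\rho/2$ proves (a).

*Lower bound in (b).* Part (a) gives

$$\rho^*-2\ge2(e^\ell-1)=\Omega(e^\ell\min\{\ell,1\}).$$

It remains to prove $\rho^*-2=\Omega(e^\ell\Lambda/\kappa)$. This already follows whenever $\Lambda=O(\min\{\ell,1\})$. That covers $k\le16$, since $\ell\ge(\ln2)/q$. It also covers the case $\ell\ge3$ and $k\le16q$.

In each of the two remaining cases we choose an integer $1\le j\le\min\{q,(k-1)/16\}$ and a time $T>0$, and we define $u$ by

$$uT=\ln\frac{k-1}{8j}\ge\ln\max\Big\{2,\frac{k-1}{8q}\Big\}=\Omega\big(\ln(2+k/q)\big).$$

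The number of lifetimes exceeding $T$ is binomial with mean $8j$. By Chebyshev's inequality, it is at least $j$ with probability at least $1-8/49>5/6$. By independence and Lemma 6,

$$\Pr\big(\mathrm{Poisson}(T)\ge\Delta+j\big)\ge\tfrac65\delta\quad\Longrightarrow\quad\rho^*-2\ge2uj=\Omega\Big(\frac jT\ln(2+k/q)\Big).\tag{8}$$

*Case 1: $\ell<3$ and $k>16$.* Take $j=\min\{q,\lfloor(k-1)/16\rfloor\}$ and $T=16q$. Since $\Delta+j<2q$, Chebyshev's inequality shows that the probability in (8) exceeds $0.9$. Thus

$$\rho^*-2=\Omega\big(\min\{1,k/q\}\ln(2+k/q)\big)=\Omega(\Lambda),$$

which suffices because $e^\ell/\kappa\le e^3$.

*Case 2: $\ell\ge3$ and $k>16q$.* Take $j=\lceil q/\kappa\rceil$, $a=\Delta+j$ and $T=ae^{3-\ell}$. Then $T\le a$ and $q\le a<2q$. Also $(j-1)\ell\le q$: if $\ell\ge q$ then $j=1$, and otherwise $j-1<q/\kappa<q/\ell$. Hence $\ell a\le\ell q+q$, and

$$\Pr(\mathrm{Poisson}(T)=a)=\frac{e^{-T}T^a}{a!}\ge e^{-a}\Big(\frac Ta\Big)^a=e^{2a-\ell a}\ge e^q\delta.$$

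So (8) applies. Since $j/T\ge e^{\ell-3}/(2\kappa)$, it gives $\rho^*-2=\Omega(e^\ell\Lambda/\kappa)$.

*Upper bound in (b).* If $k\le q$, Theorem 1 gives

$$\rho^*\le2e^\ell\,15^{k/q}=2+2(e^\ell-1)+O(e^\ell\Lambda).$$

For $\ell\le1$, the last term is $O(e^\ell\Lambda/\kappa)$ because $\kappa\le2$. For $\ell>1$, it is $O(e^\ell-1)$ because $\Lambda\le\ln2$.

If $k>q$, apply Theorem 2 with

$$\eta=e^{-\Lambda}=\frac q{k+q},\qquad\gamma=\min\Big\{\frac12,\frac\kappa\Lambda\Big\},\qquad z=e^{5+\ell}.$$

Here $\eta k\le q$ and $\eta^{-\gamma}\le e^\kappa\le\min\{z,e^{1+q}\}$. The failure probability is therefore at most $7e^{1-3q}\delta<\delta$, and

$$\rho^*\le30e^{5+\ell}\max\{2,\Lambda/\kappa\}=O(e^\ell+e^\ell\Lambda/\kappa).$$

For $\ell\le1$, we have $e^\ell=O(e^\ell\Lambda/\kappa)$ because $\Lambda>\ln2$ and $\kappa\le2$. For $\ell>1$, we have $e^\ell=O(e^\ell-1)$. ∎

Part (a) shows that the order of the moment in Theorem 1 is optimal. For $k\ge2$, every moment of $\phi(S_t)/\mathrm{OPT}$ of order greater than $q$ is unbounded over the inputs. We can also read off the number of centers that one run needs.

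**Corollary 1.** *Let $k\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. The least $t$ for which adaptive sampling gives a $(2+\epsilon)$-approximation with probability at least $1-\delta$ on every input is $\Theta\big((k+\log(1/\delta))/\epsilon\big)$.*

*Proof.* By Theorem 1, it suffices that

$$q\ge\frac{(k-1)\ln15+\ln(1/\delta)}{\ln(1+\epsilon/2)}.$$

Conversely, an input with $k$ widely separated clusters forces $t\ge k$. Since $\kappa\le1+\ell\le e^\ell$, Theorem 3(b) then forces $\ell+\Lambda=O(\epsilon)$. This gives $q=\Omega((k+\log(1/\delta))/\epsilon)$. ∎

## 5 Conclusion

Each extra center reduces the worst-case probability of missing factor $\rho$ at the rate $2/\rho$. For every number of centers and every confidence level of at least $1/2$, the best factor is now known up to a constant in its excess over 2. The exact rate comes from Lemma 1, which shows that the factor 2 paid by one uniform center also governs the product of the costs along a whole run.

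We have not optimized the other constants, and for small $\Delta$ the bound of [KN26] on the expectation remains numerically better than what our tail bounds imply. Two questions remain: what is the smallest base that can replace 15 in Theorem 1, and what is the exact leading constant of $\rho^*$ when $\Delta$ is much smaller than $k$?
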